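# Instance-Optimal Learning of All Equilibria in Simulation-Based Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical game-theoretic analysis studies games whose utilities can only be sampled from a noisy simulator. A central task is to learn, with few queries, an empirical game that has nearly the same approximate Nash equilibria as the true one. Mishra, Cousins, and Greenwald (2022) state that their regret-pruning algorithm PS-REG-M does this for mixed equilibria. We show that this guarantee fails on rock-paper-scissors. We then give a progressive sampling algorithm, PS-SLACK, with a stronger guarantee than the one they state. It applies to any number of players, general-sum utilities, and bounded noise of unknown variance. Its query bound is never worse in order than that of well-estimated pruning, and can be exponentially smaller. We prove lower bounds that match up to universal constants in two regimes: on each game at high confidence, and in the local minimax sense at small target error.

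## 1 Introduction

Many strategic interactions can be simulated although their utilities cannot be written down. Empirical game-theoretic analysis (EGTA) averages simulator outputs into an empirical game and analyzes that game instead. The usual justification is *dual containment*: true equilibria are approximate empirical equilibria, and approximate empirical equilibria are approximate true equilibria.

Estimating every utility accurately gives dual containment (Tuyls et al. 2020). The algorithm PS-WE does so by sampling each utility until it is well estimated (Cousins et al. 2022). Regret pruning tries to stop earlier at profiles that are far from being best responses (Areyan Viqueira, Cousins, and Greenwald 2020). The main theorem of Mishra, Cousins, and Greenwald (2022), henceforth MCG, extends regret pruning to mixed equilibria.

That extension is incorrect, because a pure profile of high regret can carry substantial probability in a mixed equilibrium. We therefore assign accuracy targets to *deviations from mixed profiles*, and allocate queries to meet these targets jointly. This gives four results.

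1. **Stronger containment.** For any chosen $\eta\in[0,1/2]$ and all $\gamma\ge0$, every $\gamma$-equilibrium of either game is an $(\varepsilon+(1+\eta)\gamma)$-equilibrium of the other. MCG state the factor $3/2$ in one direction and cover only exact equilibria in the other.
2. **Fewer queries.** The expected cost is $O(H\ln(1/\delta))$ plus a term independent of the failure probability $\delta$. Here $H$ is the value of an explicit convex program.
3. **Optimality on each game.** Every correct algorithm needs $H\ln(1/\delta)/1152$ queries in expectation.
4. **Optimality at fixed confidence.** For $\eta>0$ and $\varepsilon\to0$, the local minimax cost is $\Theta(h\ln(1/\delta)+\omega)/\varepsilon^2+o(\varepsilon^{-2})$, and our algorithm attains it. The numbers $h$ and $\omega$ depend only on the equilibria, their best responses, and the variances. This holds for $\delta\le1/(4d)$, where $d$ is the total number of pure strategies.

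The lower bounds assume that mean utilities lie in the middle half of the simulator's range. We count only queries and make no claim about running time.

### Related Works

Wellman, Tuyls, and Greenwald (2024) survey EGTA. Apart from PS-REG-M, the best finite-sample bound we know for containment of all approximate mixed equilibria is that of PS-WE. Lanier, Farmer, and Vorobeychik (2026) weight payoff errors by equilibrium probabilities, but certify only the equilibrium they return. The instance-dependent bounds of Maiti, Jamieson, and Ratliff (2023) and Jiang and Zhang (2026) concern one equilibrium of a zero-sum game. Poiani, Bernasconi, and Celli (2026) treat general pure exploration with infinitely many answers, for exponential families and in the limit $\delta\to0$.

Several of our tools come from bandit theory. Gap-normalized experimental designs appear in Fiez et al. (2019). Their Gaussian-width version, refined over successive scales, is due to Katz-Samuels et al. (2020) and is the closest precedent for our sampling rule. Their width lower bound concerns a non-adaptive estimator, while ours covers all adaptive algorithms for our problem. Separating exploration from verification follows Karnin (2016), and interleaving runs follows Chen and Li (2015). Areyan Viqueira et al. (2019) used Rademacher averages in EGTA. Our lower bounds use change of measure (Kaufmann, Cappé, and Garivier 2016) and a Bernstein–von Mises argument.

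## 2 Learning Framework

We first fix notation for games, then define the learning goal, and finally state the tail bounds we need. Throughout, $C$ is a universal constant that may change between occurrences.

### Basic Game Theory

There are $n\ge2$ players. Player $p$ has a finite strategy set $S_p$ with $|S_p|\ge2$. Let $S=\prod_pS_p$, and put
$$d=\sum_p|S_p|,\qquad \ell=\ln(n|S|).$$
Then $d\ge4$ and $\ell\ge\max\{2,\ln d\}$. A game is a function $u:S\to\mathbb R^n$.

**Definition 1 (Deviation and Regret).** A *deviation* $j=(\sigma,p,a)$ consists of a mixed profile $\sigma$, a player $p$, and a strategy $a\in S_p$. Its *gain* is
$$g_j(u)=\sum_{s\in S}x_j(s)u_p(s),\qquad x_j(s)=\big(\mathbf 1[s_p=a]-\sigma_p(s_p)\big)\prod_{q\ne p}\sigma_q(s_q).$$
The regret of $\sigma$ is $\operatorname{Reg}(\sigma;u)=\max_{p,a}g_{(\sigma,p,a)}(u)\ge0$.

Deviations form a compact set, and $\|x_j\|_1\le2$. In formulas involving $j$, the symbols $\sigma$ and $p$ denote its components. We write $\mathrm E^\diamond_\gamma(u)$ for the mixed profiles of regret at most $\gamma$, and $\mathrm E_\gamma(u)$ for the pure ones among them.

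### Formal Model of Simulation-Based Games

A simulator $\nu$ answers a query at $s\in S$ with an independent sample from a distribution $\nu_s$ on $\mathbb R^n$. Coordinate $p$ has mean $u_p(s)$ and variance $v_p(s)$. The coordinates of one sample may be dependent.

**Assumption 1 (Bounded Utilities).** At each profile, the sampled utilities lie in an interval of known length $c$.

Fix $0<\varepsilon\le c/25$, $0<\delta\le1/16$, and $0\le\eta\le1/2$.

**Definition 2 (Faithful Game).** A game $\hat u$ is *faithful* to $u$ if, for all $\gamma\ge0$,
$$\mathrm E^\diamond_\gamma(u)\subseteq \mathrm E^\diamond_{\varepsilon+(1+\eta)\gamma}(\hat u)\quad\text{and}\quad \mathrm E^\diamond_\gamma(\hat u)\subseteq \mathrm E^\diamond_{\varepsilon+(1+\eta)\gamma}(u).$$
An algorithm is *correct* if, on every simulator, it stops almost surely and returns a faithful game with probability at least $1-\delta$. Its number of queries is denoted by $Q$.

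A simulator is *centered* if its samples lie in the cube $[-c/2,c/2]^n$ and its means lie in $[-c/4,c/4]$. Our lower bounds hold at every centered simulator. They apply even to algorithms that need only be correct on simulators supported in this cube.

### Tail Bounds

We use three published inequalities.

**Bernstein's inequality.** Consider the average of $m$ i.i.d. variables with variance $v$ and range of length $c$. With probability at least $1-2e^{-t}$, it is within $\sqrt{2vt/m}+ct/m$ of its mean.

**Talagrand's inequality** (Klein and Rio 2005, Theorem 1.1). Let $\|y\|=\sup_f|f(y)|$ for a bounded family of linear functionals on a Euclidean space. Let $Y_i$ be independent and centered, with $\|Y_i\|\le b$ and $\sup_f\sum_i\mathbb Ef(Y_i)^2\le V$. With probability at least $1-e^{-t}$,
$$\Big\|\sum_iY_i\Big\|\le2\,\mathbb E\Big\|\sum_iY_i\Big\|+\sqrt{2Vt}+4bt.\tag{1}$$

**The self-bounding inequality** (Boucheron, Lugosi, and Massart 2013, Theorem 6.12). Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be a function of all but the $i$th. If $0\le Z-Z_i\le b$ and $\sum_i(Z-Z_i)\le Z$, then
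$$\mathbb P(Z\le\mathbb EZ/2)\le\exp\big(-\mathbb EZ/(8b)\big).\tag{2}$$

We also use the standard symmetrization and contraction inequalities (Ledoux and Talagrand 1991, Chapters 4 and 6).

## 3 Beyond Regret Pruning

### Old Regret Pruning

PS-REG-M stops estimating $u_p(s)$ once its confidence radius $\hat\varepsilon_p(s)$ is at most $\varepsilon$. It also stops once a lower confidence bound on $p$'s regret at $s$ exceeds $\varepsilon+\hat\varepsilon_p(s)$.

**Claim 1 (MCG, Theorem 8).** With probability at least $1-\delta$, the output of PS-REG-M satisfies:

- $\mathrm E_0(u)\subseteq \mathrm E_{2\varepsilon}(\hat u)$, and $\mathrm E_\gamma(\hat u)\subseteq \mathrm E_{2\varepsilon+\gamma}(u)$ for $0\le\gamma\le2\varepsilon$;
- $\mathrm E^\diamond_0(u)\subseteq \mathrm E^\diamond_{4\varepsilon}(\hat u)$, and $\mathrm E^\diamond_\gamma(\hat u)\subseteq \mathrm E^\diamond_{2\varepsilon+3\gamma/2}(u)$ for $\gamma\ge0$.

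A faithful game satisfies all four inclusions. PS-REG-M does not guarantee the mixed ones.

**Counterexample 1.** Take rock-paper-scissors with utilities $0,\pm1$, and add an independent fair sign to each sampled utility. Let $\sigma$ be the uniform equilibrium and let $s=(\text{rock},\text{rock})$. Form a second simulator by giving player 1's sign at $s$ mean $45\varepsilon$. In the second game, $\sigma$ has regret $\frac29\cdot45\varepsilon=10\varepsilon$.

Suppose an algorithm guarantees the mixed inclusions, and on the first simulator queries $s$ at most $m$ times with probability at least $3/4$. Consider the event that it does so and that $\operatorname{Reg}(\sigma;\hat u)\le4\varepsilon$. This event has probability at least $3/4-\delta$ on the first simulator. It has probability at most $\delta$ on the second, where the guarantee would bound the true regret by $8\varepsilon$. By Pinsker's inequality, the two laws of the first $m$ signs at $s$ are within total variation $45\varepsilon\sqrt m$. Hence $m\ge(90\varepsilon)^{-2}$.

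Now run PS-REG-M on the first simulator, on the event that its confidence bounds are valid. Both players have regret 1 at $s$, and their best responses are never regret-pruned. Once the relevant radii and $\varepsilon$ are at most $1/7$, both lower regret bounds are at least $3/7$, so $s$ is pruned. For fixed $\delta$ and small $\varepsilon$, MCG's schedule reaches this point within $O(\varepsilon^{-1}\ln\ln(1/\varepsilon))$ queries at $s$. This contradicts the bound on $m$. ∎

The error is in MCG's Lemma 3. Its hypothesis concerns pure profiles, but its proof applies that hypothesis against mixed opponents. The pure inclusions are unaffected.

### A New Sampling Rule

A gain needs little accuracy if its profile is far from equilibrium, or if another deviation gains much more. One quantity captures both cases.

**Definition 3 (Slack).** The *slack* of a deviation $j$ is
$$w_j(u,\varepsilon)=\varepsilon+(1+\eta)\operatorname{Reg}(\sigma;u)-g_j(u)\ \ge\ \varepsilon.$$
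For weights $w=(w_j)$ and a game $z$, let $\|z\|_w=\sup_j|g_j(z)|/w_j$.

**Lemma 1.** *For any $\varepsilon>0$, let $w=w(u,\varepsilon)$ and suppose $\|u'-u\|_w\le\theta\le1/2$. Then $u$ and $u'$ are faithful to each other, and $|w_j(u',\varepsilon)-w_j|\le\frac52\theta w_j$ for every $j$.*

An *allocation* is a vector $N\in(0,\infty)^S$, with cost $|N|=\sum_sN_s$. Given weights $w$, variances $v$, and independent standard Gaussians $Z_s$, define
$$V(N)=\sup_j\sum_s\frac{x_j(s)^2v_p(s)}{w_j^2N_s},\qquad G(N)=\max_p\,\mathbb E\sup_{j\text{ of player }p}\left|\sum_s\frac{x_j(s)}{w_j}\sqrt{\frac{v_p(s)}{N_s}}\,Z_s\right|,$$
$$b(N)=\sup_j\max_s\frac{c|x_j(s)|}{w_jN_s},\qquad B(N)=\sup_j\sum_s\frac{c|x_j(s)|}{w_jN_s}.$$

**Lemma 2.** *If $\hat u$ averages $N_s$ samples at each profile $s$, then*
$$\mathbb E\|\hat u-u\|_w\le C\Big(G(N)+\sqrt{V(N)\ln d}+\ell B(N)\Big).$$

Inequality (1) and Lemma 2 lead to two programs. The first controls the tail of the error and the second controls its mean:
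$$H(w,v)=\inf\{|N|:\ V(N)\le1,\ b(N)\le1\},$$
$$W(w,v)=\inf\{|N|:\ N\ge1,\ G(N)\le1,\ V(N)\ln d\le1,\ \ell B(N)\le1\}.$$
We write $H(\varepsilon)$ and $W(\varepsilon)$ for their values at the true slacks $w(u,\varepsilon)$ and the true variances.

The algorithm learns these unknown inputs one scale at a time. Put
$$\varepsilon_k=2^k\varepsilon,\qquad T=\lceil\log_2(20c/\varepsilon)\rceil,\qquad L_k=\ln\big(100(k+1)^2\big),\qquad\alpha=1/200.$$
Let $K\ge1/\alpha$ be a sufficiently large universal constant. To *solve* a program means to choose a feasible allocation whose cost is within a factor 2 of the infimum. Every step uses fresh samples.

**Algorithm 1: one trial, with parameter $L\ge1$.**

1. Query every profile once, and call the resulting game $\tilde u$.
2. For $k=T-1,\dots,0$:
   - Set $\tilde w=w(\tilde u,\varepsilon_{k+1})$.
   - Solve $\inf\{|M|:M\ge1,\ \ell B(M)\le1\}$ with weights $\tilde w$.
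   - Draw $\lceil L_kM_s\rceil$ pairs $(X,X')$ at each $s$. Let $\hat v_p(s)$ be the average of $(X_p-X'_p)^2/2$, and set $\bar v_p(s)=2\hat v_p(s)+2c^2\ell/M_s$.
   - Solve $W(\tilde w,\bar v)$, obtaining $N^W$.
   - If $k\ge1$, replace $\tilde u$ by the average of $\lceil KL_kN^W_s\rceil$ samples at each $s$.
3. Solve $H(\tilde w,\bar v)$, obtaining $N^H$. Draw $N_s=\lceil K(N^W_s+LN^H_s)\rceil$ pairs at each $s$, and let $\hat u$ average their first members.
4. If pair $i$ is $(X,X')$ and was drawn at $s$, let $D_i$ be the game equal to $(X-X')/N_s$ at $s$ and zero elsewhere. With independent fair signs $r_i$, compute
$$\hat G=\mathbb E_r\Big\|\sum_ir_iD_i\Big\|_{\tilde w},\qquad\hat V=\sup_j\sum_i\frac{g_j(D_i)^2}{\tilde w_j^2}.$$
5. Accept $\hat u$ if $\hat G\le\alpha$, $L\hat V\le\alpha^2$, and $\tilde w\le4w(\hat u,\varepsilon)$. Otherwise reject.

**PS-SLACK** interleaves independent trials $i=1,2,\dots$ with parameters $L=\ln(2^i/\delta)$. Trial $i$ may place one query at each time that is an odd multiple of $2^{i-1}$. The first accepted game is returned.

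**Theorem 1.** *PS-SLACK is correct. In particular, with probability at least $1-\delta$, its output satisfies every inclusion in Claim 1.*

### Efficiency Bounds and Optimality

**Theorem 2.** *On every simulator, PS-SLACK satisfies*
$$\mathbb EQ\le C\Big(H(\varepsilon)\ln\frac1\delta+\overline W\Big),\qquad\overline W=\sum_{k=0}^{T-1}\ln(k+2)\,W(\varepsilon_k).\tag{3}$$
*Moreover,*
$$\mathbb EQ\le C\ln\frac{n|S|}\delta\sum_s\Big(\frac{\max_pv_p(s)}{\varepsilon^2}+\frac c\varepsilon\Big),\tag{4}$$
$$\overline W\le CT\ln T\,\Big(dH(\varepsilon)\ln\frac{nc}\varepsilon+\ell|S|\big(1+\min\{H(\varepsilon),c/\varepsilon\}\big)\Big).\tag{5}$$

Bound (4) is at most a constant times the known bound for PS-WE. The leading term of (3) cannot be improved on any centered simulator, even by an algorithm tailored to that simulator.

**Theorem 3.** *On every centered simulator, every correct algorithm satisfies*
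$$\mathbb EQ\ge\frac{H(\varepsilon)\ln(1/\delta)}{1152}.$$

Thus PS-SLACK is optimal up to a universal factor whenever $\ln(1/\delta)\ge\overline W/H(\varepsilon)$.

We next fix $\delta$ and let $\varepsilon$ shrink. Call a deviation *tight* if $\sigma$ is an exact equilibrium and $g_j(u)=0$. The set $J_0$ of tight deviations is compact, and by Nash's theorem it contains deviations of every player. Define $V_0$ and $G_0$ like $V$ and $G$, but with $w\equiv1$ and with suprema restricted to $J_0$. Put
$$h=\inf\{|N|:V_0(N)\le1\},\qquad\omega=\inf\{|N|:G_0(N)\le1\}.$$
Let $\mathcal N_\rho$ be the set of simulators supported in the cube that are within total variation $\rho$ of $\nu$ at every profile.

**Theorem 4.** *Let $\nu$ be centered, $\eta>0$, and $\delta\le1/(4d)$. Every family of correct algorithms, indexed by $\varepsilon$, satisfies*
$$\liminf_{\varepsilon\to0}\ \sup_{\nu'\in\mathcal N_\rho}\varepsilon^2\,\mathbb E_{\nu'}Q\ \ge\ \frac1C\Big(h\ln\frac1\delta+\omega\Big)\qquad\text{for every }\rho>0.$$
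*PS-SLACK satisfies*
$$\lim_{\rho\to0}\ \limsup_{\varepsilon\to0}\ \sup_{\nu'\in\mathcal N_\rho}\varepsilon^2\,\mathbb E_{\nu'}Q\ \le\ C\Big(h\ln\frac1\delta+\omega\Big).$$

This identifies which pruning is valid for mixed equilibria. A utility $u_p(s)$ affects the $\varepsilon^{-2}$ term only if some equilibrium plays $s_{-p}$ with positive probability and has $s_p$ as a best response. The regret at the pure profile $s$ plays no role.

The $h$ term is not caused by our stronger guarantee.

**Corollary 1.** *Suppose an algorithm guarantees only $\mathrm E^\diamond_0(u)\subseteq \mathrm E^\diamond_\varepsilon(\hat u)\subseteq \mathrm E^\diamond_{2\varepsilon}(u)$ with probability at least $1-\delta$. On every centered simulator, it has $\mathbb EQ\ge h\ln(1/\delta)/(1152\,\varepsilon^2)$.*

With $4\varepsilon$ in place of $\varepsilon$, this applies to any algorithm that meets Claim 1.

## 4 Examples

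### Finitely Many Equilibria

Suppose the game has $k$ equilibria, so that $|J_0|\le dk$. Let $v_{\max}$ be the largest variance. Every allocation with $N_s\ge2v_{\max}\sum_{j\in J_0}|x_j(s)|$ has $V_0(N)\le1$. Together with the Gaussian maximal inequality, this gives
$$h\le4v_{\max}dk,\qquad\omega\le2h\ln(2dk).$$

For a concrete case, let $n/2$ separate pairs play the noisy game of Counterexample 1. The equilibrium is unique, and a uniform allocation has $V_0(N)=2/|N|$, so $h\le2$. For fixed $\eta>0$ and sufficiently small $\varepsilon$, PS-SLACK uses $O(\varepsilon^{-2}\ln(n/\delta))$ queries. PS-WE and PS-REG-M both use $\Omega(3^n\varepsilon^{-2})$, since they estimate every best-response utility of player 1 to within $\varepsilon$.

### A Continuum of Equilibria

The term $\omega$ can exceed $h$ by a factor of order $d$. Let player 1 have two strategies and utility zero, observed with fair-sign noise. Player 2 chooses $i\in\{1,\dots,m\}$ and a bit that does not affect utilities. Player 3 chooses $k\in\{1,\dots,m\}$. Their utilities are $\mathbf 1[i=k]$ and $-\mathbf 1[i=k]$, without noise. Here $d=3m+2$. In every equilibrium $i$ and $k$ are uniform, so a uniform allocation gives $h\le8$.

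Now let player 1 switch from one pure strategy to the other, and maximize over the bit separately for each $i$. Let $N(i)$ be the total allocation to the $4m$ profiles with index $i$. The two bits give independent centered Gaussians whose variances sum to at least $16/(m^2N(i))$. Therefore
$$G_0(N)\ge\sum_i\frac4{m\sqrt{2\pi N(i)}}\ge\sqrt{\frac{8m}{\pi|N|}},$$
and so $\omega\ge8m/\pi$.

## 5 Conclusion

Regret at pure profiles does not justify pruning when mixed equilibria are sought. Allocating queries by slack gives two-sided containment at every approximation level. Its cost is optimal up to universal constants at high confidence, and locally minimax optimal at small error.

Two questions remain. We have not shown that $\overline W$ is necessary on each game when both $\varepsilon$ and $\delta$ are moderate. Our programs also range over all mixed profiles, and it would be useful to identify classes of games on which they can be solved quickly.

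## A Appendix

### A.1 Notation

When $\sigma$ is fixed, $R$, $R'$, and $\hat R$ denote its regrets in $u$, $u'$, and $\hat u$, and $\tau=\varepsilon+\eta R$. Thus $w_j=\tau+R-g_j(u)\ge\tau$.

We use the following facts without further comment.

- The quantities $V,G,b,B$ are nonincreasing in $N$ and $w$, and nondecreasing in $v$. For $G$ this uses the contraction principle.
- Multiplying $N$ by $t$ divides $V,b,B$ by $t$ and divides $G$ by $\sqrt t$.
- Hence, if $w'\ge w/t$ with $t\ge1$, replacing $w$ by $w'$ increases $H$ and $W$ by at most a factor $t^2$.
- We have $b\le B$ and $\mathbb E\max_s|Z_s|\le\sqrt{2\ell}$.

### A.2 Nash Containment and Error Lemmas

**Proof of Lemma 1.** Every deviation at $\sigma$ satisfies
$$g_j(u')\le g_j(u)+\theta\big(\tau+R-g_j(u)\big)\le R+\theta\tau.$$
A deviation with $g_j(u)=R$ satisfies $g_j(u')\ge R-\theta\tau$. Hence $|R'-R|\le\theta\tau$. This gives $R'\le\varepsilon+(1+\eta)R$, and also
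$$R\le\frac{R'+\varepsilon/2}{1-\eta/2}\le\varepsilon+(1+\eta)R'.$$
These two inequalities are equivalent to faithfulness. Finally, the slack changes by at most $(1+\eta)\theta\tau+\theta w_j\le\frac52\theta w_j$. ∎

**Proof of Lemma 2.** Let $\xi=\hat u-u$, and let $\|\cdot\|_{w,p}$ be the seminorm restricted to deviations of player $p$. The variables $\xi_p(s)$ are centered and independent across $s$.

The Gaussian bound $\mathbb P(|Z|>z)\ge e^{-z^2}/\sqrt2$ gives $\mathbb P(2+Z^2>t)\ge\min\{1,2e^{-t}\}$. By Bernstein's inequality, we can therefore couple the variables, independently across $s$, so that
$$|\xi_p(s)|\le\big(2+\sqrt2|Z_s|\big)\sqrt{v_p(s)/N_s}+c(2+Z_s^2)/N_s.$$
Symmetrize with fair signs $r_s$ and apply contraction. The variables $r_s|Z_s|$ are standard Gaussians, and a Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. So
$$\mathbb E\|\xi\|_{w,p}\le CG(N)+2B(N)\,\mathbb E\max_s(2+Z_s^2)\le C\big(G(N)+\ell B(N)\big).$$
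Apply (1) to each player with $t=\ln n+t'$, take a union bound, and integrate over $t'$. This costs a factor 2 and adds at most $C(\sqrt{V(N)\ln d}+\ell b(N))$. ∎

### A.3 Algorithm Correctness Proofs

**Lemma 3.** *A trial accepts an unfaithful game with probability at most $e^{-L}$.*

**Proof.** Condition on everything before the samples of Step 3, without assuming that the earlier estimates are accurate. All quantities below use the weights $\tilde w$ and the true variances. Write $\xi=\hat u-u$ and $b=b(N)$. By construction,
$$\|D_i\|_{\tilde w}\le b\le\frac1{KL}\le\frac\alpha L.$$

Deleting $D_i$ decreases $\hat G$ by an amount in $[0,b]$, by Jensen's inequality and the triangle inequality. It decreases $\hat V$ by an amount in $[0,b^2]$. In each case, evaluating the reduced sums at the maximizer of the full sum shows that the decreases total at most the statistic itself. So (2) applies to both statistics. If $\mathbb E\hat G>8\alpha$ or $\mathbb E\hat V>8\alpha^2/L$, the trial therefore accepts with probability at most $e^{-L}$.

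Suppose neither inequality holds. The $D_i$ are symmetric, and $\sum_iD_i$ is $\xi$ minus an independent copy of $\xi$. Hence
$$\mathbb E\|\xi\|_{\tilde w}\le\mathbb E\hat G\le8\alpha,\qquad2V(N)\le\mathbb E\hat V\le8\alpha^2/L.$$
By (1), $\|\xi\|_{\tilde w}\le23\alpha<1/8$ with probability at least $1-e^{-L}$. If the trial also accepts, then $\|u-\hat u\|_{w(\hat u,\varepsilon)}\le1/2$. Lemma 1, with the roles of the games exchanged, shows that $\hat u$ is faithful. ∎

**Lemma 4.** *With probability at least $9/10$, a trial accepts after at most $C(LH(\varepsilon)+\overline W)$ queries.*

**Proof.** Write $w^k=w(u,\varepsilon_k)$. We maintain the invariant that iteration $k$ begins with $\|\tilde u-u\|_{w^{k+1}}\le1/10$. It holds initially because $|g_j(\tilde u-u)|\le2c\le\varepsilon_T/10$. Since $w^k\le w^{k+1}\le2w^k$, the invariant and Lemma 1 give
$$\tfrac34w^k\le\tilde w\le\tfrac52w^k.\tag{6}$$

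*Variances.* The variable $(X_p-X_p')^2/2$ lies in $[0,c^2/2]$, has mean $v_p(s)$, and has variance at most $c^2v_p(s)/2$. Apply Bernstein's inequality with $t=\ell+L_k\le\ell L_k$. With probability at least $1-2e^{-L_k}$, all $p$ and $s$ satisfy $|\hat v_p(s)-v_p(s)|\le v_p(s)/2+c^2\ell/M_s$. Therefore
$$v_p(s)\le\bar v_p(s)\le3v_p(s)+4c^2\ell/M_s.\tag{7}$$

*Costs.* Use the weights $\tilde w$, and let a bar indicate that $\bar v$ replaces $v$. For every allocation $N$, (7) gives
$$\bar V(N)\le3V(N)+4b(N)\,\ell B(M)\le3V(N)+4b(N).$$
Thus $H(\tilde w,\bar v)\le7H(\tilde w,v)$.

If $N$ is feasible for $W(\tilde w,v)$, then $\bar V(N+M)\ln d\le7$, and
$$\bar G(N+M)\le\sqrt3\,G(N)+2\sqrt\ell\,B(M)\,\mathbb E\max_s|Z_s|\le5.$$
So $25(N+M)$ is feasible for $W(\tilde w,\bar v)$. Also $|M|\le2W(\tilde w,v)$. By (6), both $|M|$ and $|N^W|$ are at most $CW(\varepsilon_k)$, and in Step 3 we have $|N^H|\le CH(\varepsilon)$. Since $M,N^W\ge1$, rounding and Step 1 cost only a constant factor. Summing over $k$ gives the stated cost.

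*The invariant.* Let $k\ge1$. Since $v\le\bar v$, Lemma 2 and (1) show that the new game $\tilde u$ satisfies $\|\tilde u-u\|_{\tilde w}\le C/\sqrt K$ with probability at least $1-e^{-L_k}$. For large $K$ this is at most $1/25$, and (6) restores the invariant. The total failure probability so far is at most $3\sum_ke^{-L_k}<1/20$.

*Acceptance.* In Step 3, Lemma 2 gives $\mathbb E\hat G\le2\mathbb E\|\hat u-u\|_{\tilde w}\le C/\sqrt K$. The map $y\mapsto y^2$ is $2b(N)$-Lipschitz on $[-b(N),b(N)]$. Symmetrization and contraction therefore give
$$\mathbb E\hat V\le2V(N)+8b(N)\,\mathbb E\hat G\le\frac C{KL}.$$
For large $K$, Markov's inequality shows that, with probability at least $19/20$,
$$\hat G\le\alpha,\qquad L\hat V\le\alpha^2,\qquad\|\hat u-u\|_{\tilde w}\le1/25.$$
The last inequality, (6), and Lemma 1 give $w(\hat u,\varepsilon)\ge\frac34w^0\ge\frac3{10}\tilde w$. So the trial accepts. ∎

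**Proof of Theorem 1.** By Lemma 4 and independence, some trial accepts almost surely. By Lemma 3, the probability that any trial accepts an unfaithful game is at most $\sum_i2^{-i}\delta=\delta$. The inclusions of Claim 1 follow because $\eta\le1/2$, and so $\eta\gamma\le\varepsilon$ when $\gamma\le2\varepsilon$. ∎

### A.4 Efficiency Bounds

**Proof of Theorem 2.** Trial $i$ receives $m$ turns by time $2^im$. It is the lowest-numbered trial to satisfy the event of Lemma 4 with probability at most $10^{1-i}$. Hence
$$\mathbb EQ\le C\sum_{i\ge1}10^{1-i}2^i\Big(H(\varepsilon)\ln\frac{2^i}\delta+\overline W\Big),$$
which proves (3).

For (4), recall that $\|x_j\|_1\le2$ and $w_j(u,\varepsilon_k)\ge\varepsilon_k$, and that $\varepsilon_k<20c$ for $k<T$. The allocation
$$N_s=C\Big(\frac{\max_pv_p(s)}{\varepsilon_k^2}+\frac c{\varepsilon_k}\Big)$$
is feasible for $H(\varepsilon_k)$, and $\ell N$ is feasible for $W(\varepsilon_k)$. Since $\sum_k2^{-k}\ln(k+2)$ converges, (4) follows.

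For (5), it suffices to bound $W(\varepsilon)$, because $W(\varepsilon_k)\le W(\varepsilon)$. Put $\kappa=\sup_jc\|x_j\|_1/w_j\le2c/\varepsilon$. Every allocation $N^\circ$ feasible for $H(\varepsilon)$ has $N^\circ_s\ge c|x_j(s)|/w_j$, so also $\kappa\le H(\varepsilon)$. Set
$$D=d\ln(nc/\varepsilon),\qquad N_s=DN_s^\circ+\ell(1+\kappa).$$
Then $N\ge\ell$, $V(N)\le1/D\le1/\ln d$, and $\ell B(N)\le1$.

Each vector $x_j/w_j$ equals $2/\varepsilon$ times a tensor product of $n$ vectors of 1-norm at most 1. Covering each factor to accuracy $\varepsilon/(4nc)$ shows that each player's vectors $x_j/w_j$ contain a $(1/c)$-net, in 1-norm, of size at most $e^{CD}$. The net contributes at most $C\sqrt{DV(N)}\le C$ to $G(N)$. The remainder contributes at most $\mathbb E\max_s|Z_s|/\sqrt\ell\le\sqrt2$. So a constant multiple of $N$ is feasible for $W(\varepsilon)$. ∎

**Proof of the upper bound in Theorem 4.** Let $(\rho,\varepsilon')\to(0,0)$. The means $u'$ and variances $v'$ of simulators in $\mathcal N_\rho$ converge uniformly to $u$ and $v$.

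The function $j\mapsto(1+\eta)\operatorname{Reg}(\sigma;u)-g_j(u)$ is continuous and nonnegative. Since $\eta>0$, it vanishes exactly on $J_0$. By compactness, the ratio $\varepsilon'/w_j(u',\varepsilon')\le1$ tends to zero uniformly outside any neighborhood of $J_0$. So for each fixed allocation $N$, with weights $w(u',\varepsilon')$ and variances $v'$,
$$\limsup\varepsilon'^2V(N)\le V_0(N),\qquad\limsup\varepsilon'G(N)\le G_0(N),\qquad B(N/\varepsilon'^2)\to0.$$

Apply this to nearly optimal allocations $N^h$ and $N^\omega$ for $h$ and $\omega$, and to $N^\omega+N^h\ln d$. For every $\kappa>0$, we obtain $\rho,\varepsilon_*>0$ such that, throughout $\mathcal N_\rho$ and for all $\varepsilon'\le\varepsilon_*$,
$$\varepsilon'^2H(\varepsilon')\le h+\kappa,\qquad\varepsilon'^2W(\varepsilon')\le\omega+h\ln d+\kappa.$$
The terms of $\overline W$ with $\varepsilon_k\le\varepsilon_*$ total at most $C(\omega+h\ln d+\kappa)/\varepsilon^2$. The number of other terms is bounded as $\varepsilon\to0$, and each is at most $\ln(T+1)W(\varepsilon_*)=o(\varepsilon^{-2})$. Now use (3) and $\ln d\le\ln(1/\delta)$, and let $\kappa\to0$. ∎

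### A.5 Lower Bound on Each Game

**Proof of Theorem 3.** We may assume $\mathbb E_\nu Q<\infty$. Let $N_s$ be the expected number of queries at $s$, divided by $\frac14\ln(1/\delta)$.

Suppose an output event has probability at least $1/2$ under $\nu$ and at most $\delta$ under $\nu'$. The relative entropy between the two laws of its indicator is at least $\frac12\ln(1/\delta)-\ln2\ge\frac14\ln(1/\delta)$. The chain rule and data processing then give
$$\sum_sN_s\,\mathrm{KL}(\nu_s\|\nu_s')\ge1.\tag{8}$$
We also use that mixing $\nu_s$ with a point mass of weight $\lambda$ gives divergence at most $-\ln(1-\lambda)$.

*Step 1: every $N_s$ is at least $1/2$.* Consider two alternatives that change only $\nu_s$.

- Mix in $(c/2,\dots,c/2)$ with weight $2/3$. Every mean at $s$ becomes at least $c/4$, so $s$ is an equilibrium.
- Mix in $(-c/2,\dots,-c/2)$ with weight $5/6$. Every mean at $s$ becomes at most $-3c/8$, so $s$ has regret at least $c/8>5\varepsilon/2$.

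The event $\operatorname{Reg}(s;\hat u)\le\varepsilon$ has probability at least $1-\delta$ under the first alternative and at most $\delta$ under the second. Under $\nu$, either this event or its complement has probability at least $1/2$. So (8) gives $N_s\ln6\ge1$.

*Step 2: raising a gain by $3w_j$ forces (8).* Suppose $g_j(u')\ge g_j(u)+3w_j$. Then $R'\ge R+3\tau$. An output faithful to both games would instead give
$$R'\le\varepsilon+(1+\eta)(R+\tau)\le R+\tfrac52\tau.$$
No such output exists, so (8) applies to the event that the output is faithful to $u$.

*Step 3: $b(N)\le48$.* Fix $j$ and $s$. Mix into $\nu_s$ the corner $\operatorname{sign}(x_j(s))\,(c/2,\dots,c/2)$ with weight $\lambda=1/(4N_s)\le1/2$. The left side of (8) is at most $2\lambda N_s<1$, while $g_j$ rises by at least $\lambda c|x_j(s)|/4$. By Step 2, $c|x_j(s)|/(16N_s)<3w_j$.

*Step 4: $V(N)\le288$.* Suppose $V_j=\sum_sx_j(s)^2v_p(s)/(w_j^2N_s)>288$ for some $j$. Define
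$$\frac{d\nu_s'}{d\nu_s}(X)=1+t_s\big(X_p-u_p(s)\big),\qquad t_s=\frac{3x_j(s)}{V_jw_jN_s}.$$
Step 3 gives $c|t_s|\le1/2$, so these are probability densities. The mean $u_p(s)$ changes by $t_sv_p(s)$, and therefore $g_j$ rises by exactly $3w_j$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$,
$$\sum_sN_s\,\mathrm{KL}(\nu_s\|\nu'_s)\le\sum_sN_st_s^2v_p(s)=\frac9{V_j}<1.$$
This contradicts Step 2.

Thus $288N$ is feasible for $H(\varepsilon)$, and $\mathbb EQ=\frac14|N|\ln(1/\delta)\ge H(\varepsilon)\ln(1/\delta)/1152$. ∎

**Proof of Corollary 1.** Step 1 remains valid under the weaker guarantee. For tight $j$ we have $w_j=\varepsilon$, and Step 2 holds with the event $\hat R\le\varepsilon$. Steps 3 and 4 treat one deviation at a time, so they give $V_0(N)\le288\varepsilon^2$. Hence $h\le288\varepsilon^2|N|$. ∎

### A.6 Local Minimax Lower Bound

**Proof of the lower bound in Theorem 4.** Since $w_j=\varepsilon$ on $J_0$, we have $H(\varepsilon)\ge h/\varepsilon^2$. Theorem 3 therefore supplies the term $h\ln(1/\delta)$. It also supplies the term $\omega$ when $\omega\le10^6h\ln d$. So assume $\omega>10^6h\ln d$, and put $\beta=\omega/40000$.

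Suppose that, along a sequence $\varepsilon\to0$, correct algorithms have expected cost at most $\beta/(1000\varepsilon^2)$ throughout $\mathcal N_\rho$. Stop them before they exceed $\beta/\varepsilon^2$ queries. By Markov's inequality, their error probability on $\mathcal N_\rho$ is then at most $\delta+0.001$. We derive a contradiction by building a prior under which this budget leaves some regret undetermined.

*Step 1: choosing the prior's precision.* Write a sample at $s$ as $u(s)+A_sY$, where $Y$ is bounded and centered with identity covariance. The dimension of $Y$ is the rank of the covariance of $\nu_s$. For $\vartheta=(\vartheta_s)_s$, let $A\vartheta$ be the game with utility vector $A_s\vartheta_s$ at $s$. Let $\zeta=(\zeta_s)_s$ be standard Gaussian, and define
$$F(N)=\mathbb E\max_{j\in J_0}g_j\big(A\zeta/\sqrt N\big),$$
where the division is performed profile by profile.

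The maximum is nonnegative. Indeed, all deviations within an equilibrium's support are tight, and their $\sigma_p$-weighted average gain is zero in every game. By the symmetry of $\zeta$ and by scaling,
$$F(N)\ge\tfrac12G_0(N)\ge\tfrac12\sqrt{\omega/|N|}.$$
By contraction, $F$ is nonincreasing. It is also smooth for $N>0$, since a change of variables moves $N$ into the Gaussian density.

Because $10h\ln d<\beta/2$, there is an allocation $N^0$ with $|N^0|\le\beta/2$ and $V_0(N^0)\le1/(10\ln d)$. Let $N^*$ minimize $F$ on the compact convex set
$$\mathcal K=\{N:\ N\ge N^0,\ |N|\le\beta\}.$$
Then $F^*=F(N^*)\ge100$. Let $j^*=j^*(\zeta)$ be a measurable maximizer in the definition of $F(N^*)$, and let $\sigma^*$ be its profile.

*Step 2: no further allocation of cost $\beta$ suffices.* Define
$$\Psi(N)=\mathbb E\,g_{j^*}\big(A\zeta/\sqrt N\big)=\sum_s\lambda_sN_s^{-1/2},$$
where the coefficients $\lambda_s$ do not depend on $N$. We have $\Psi\le F$, with equality at $N^*$, so the two gradients agree there. It follows that every $\lambda_s\ge0$. Hence $\Psi$ is convex and nonincreasing, and first-order optimality shows that $N^*$ also minimizes $\Psi$ on $\mathcal K$.

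Let $y\ge0$ have $|y|\le\beta$. Then $N^0+(N^*+y)/4\in\mathcal K$, so
$$\Psi(N^*+y)=\tfrac12\Psi\big((N^*+y)/4\big)\ge F^*/2.$$
Put $U_y=g_{j^*}(A\zeta/\sqrt{N^*+y})$. This variable is at most the corresponding maximum over $J_0$. That maximum has mean at most $F^*$, and variance at most $V_0(N^0)\le1$ by the Gaussian Poincaré inequality. Cauchy–Schwarz gives
$$F^*/2\le10+\sqrt{\big((F^*)^2+1\big)\,\mathbb P(U_y\ge10)}.$$
Since $F^*\ge100$,
$$\mathbb P(U_y\ge10)\ge0.15\qquad\text{whenever }y\ge0\text{ and }|y|\le\beta.\tag{9}$$

*Step 3: the posterior is nearly Gaussian.* Draw $\vartheta_s\sim\mathrm N(0,I/N_s^*)$ independently across $s$. Let $\Lambda_s$ be the log moment generating function of $Y$ at $s$, and run the algorithm on the simulator
$$d\nu_s^\vartheta=\exp\big(\varepsilon\langle\vartheta_s,Y\rangle-\Lambda_s(\varepsilon\vartheta_s)\big)\,d\nu_s.$$
This simulator lies in $\mathcal N_\rho$ with probability $1-o(1)$. Because $Y$ is bounded, its mean game $u^\vartheta$ and the functions $\Lambda_s$ satisfy
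$$u^\vartheta=u+\varepsilon A\vartheta+O(\varepsilon^2\|\vartheta\|^2),\qquad\varepsilon^{-2}\Lambda_s(\varepsilon\vartheta_s)=\tfrac12\|\vartheta_s\|_2^2+O(\varepsilon\|\vartheta\|^3).\tag{10}$$
Constants in these error terms may depend on $\nu$.

Condition on the transcript, including the algorithm's randomness. Let $y_s$ be $\varepsilon^2$ times the number of queries at $s$, so that $|y|\le\beta$. The sampling rule contributes no factor depending on $\vartheta$ to the likelihood. Dropping the last error term in (10) thus turns the posterior into a Gaussian $\Pi$ with some mean $\mu$ and independent blocks of covariance $I/(N_s^*+y_s)$.

We claim that the posterior and $\Pi$ are within total variation $o(1)$, in probability. Put $r=\varepsilon^{-1/4}$ and $\mathcal C_t=\{\|\vartheta\|_\infty\le t\}$. On $\mathcal C_{3r}$ the dropped term is $O(\varepsilon^{1/4})$, uniformly over transcripts. So the two laws conditioned on $\mathcal C_{3r}$ are within $o(1)$.

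The posterior mass of $\mathcal C_r$ tends to 1 in probability, because its expectation is the prior mass. Hence $\Pi(\mathcal C_r\mid\mathcal C_{3r})>1/2$ with probability $1-o(1)$. This forces $\|\mu\|_\infty\le r$. If some $\mu_i>r$, reflecting coordinate $i$ about $r$ would map $\mathcal C_r$ to an essentially disjoint subset of $\mathcal C_{3r}$ with at least as much mass. The case $\mu_i<-r$ is symmetric. Since the covariance of $\Pi$ is bounded, $\Pi(\mathcal C_{3r})\to1$, and the claim follows.

*Step 4: two posterior draws conflict.* Take independent standard Gaussians $\zeta$ and $\zeta'$, independent of the transcript, and now set
$$\vartheta=\mu+\zeta/\sqrt{N^*+y},\qquad\vartheta'=\mu+\zeta'/\sqrt{N^*+y}.$$
By Step 3, each of these has, jointly with the transcript, the law of the true parameter up to total variation $o(1)$. The output is therefore faithful to both $u^\vartheta$ and $u^{\vartheta'}$, except with probability at most
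$$2(\delta+0.001)+o(1)\le0.127+o(1).$$

The deviation $j^*=j^*(\zeta)$ is independent of $(\vartheta',\zeta',y)$, and the law of $\vartheta'$ is within $o(1)$ of the prior. There are at most $d$ deviations at $\sigma^*$. A centered Gaussian of variance at most $1/(10\ln d)$ exceeds 1 in absolute value with probability at most $2d^{-5}$. So, except with probability $2(d+1)d^{-5}+o(1)\le0.01+o(1)$,
$$|g_j(A\vartheta')|\le1\ \text{ for all tight }j\text{ at }\sigma^*,\qquad\big|g_{j^*}\big(A\zeta'/\sqrt{N^*+y}\big)\big|\le1.$$

Conditioning on the transcript in (9) shows that $U_y\ge10$ with probability at least $0.15$. All of these events thus hold together with probability at least $0.013-o(1)$. On their intersection,
$$g_{j^*}(A\vartheta)=g_{j^*}(A\vartheta')-g_{j^*}\big(A\zeta'/\sqrt{N^*+y}\big)+U_y\ge8.$$

The non-tight deviations at $\sigma^*$ have strictly negative gain in $u$, and the law of $\sigma^*$ does not depend on $\varepsilon$. They therefore keep negative gain in $u^{\vartheta'}$ with probability $1-o(1)$. By (10), after discarding a further event of probability $o(1)$,
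$$\operatorname{Reg}(\sigma^*;u^{\vartheta'})\le2\varepsilon,\qquad\operatorname{Reg}(\sigma^*;u^\vartheta)>7\varepsilon.$$
But an output faithful to both games implies
$$\operatorname{Reg}(\sigma^*;u^\vartheta)\le\tfrac52\varepsilon+\tfrac94\operatorname{Reg}(\sigma^*;u^{\vartheta'})\le7\varepsilon.$$
This is a contradiction. The limit inferior in Theorem 4 is therefore at least $\beta/1000=\omega/(4\cdot10^7)$. Combining this with the bound $h\ln(1/\delta)/1152$ completes the proof. ∎
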